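# Optimal Grouping of Observation Patterns for Imputation-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation-powered estimators attach a weight to each observation pattern. When patterns are numerous, it is natural to let groups of them share a weight. We determine how many groups are needed, in the worst case, to keep the asymptotic variance within a factor $1+\varepsilon$ of its ungrouped optimum. The answer depends on the ratio $\rho$ of incomplete to complete units and on the information used to form the groups. For fixed $\varepsilon$, the best grouping needs order $\rho^{1/3}$ groups, however many patterns there are, and only order $\log\rho$ if no pattern outnumbers the complete cases. A randomized rounding rule attains both orders. Deterministic clustering of the optimal weights needs order $\rho^{1/2}$ groups. Grouping by the similarity of the imputations needs $\exp\{(c(\varepsilon)+o(1))\rho\}$ groups, and we find $c(\varepsilon)$ exactly. Grouping by imputation error can lose a factor of order $\rho$ with any number of groups, even under correctly specified imputation.

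**Keywords:** Missing Data, Imputation, Adaptive Weighting, Grouping, Quantization, Randomized Rounding

## 1 Introduction

Even a modest number of incomplete covariates can produce thousands of observation patterns. Duan and Pelger (2026) use all of them in one estimator. They impute the missing entries, debias each pattern against the complete cases, and choose a weight for each pattern to minimize the asymptotic variance. To keep the number of weights manageable, they cluster the patterns by mean squared imputation error and give each cluster a common weight. About ten groups or fewer recover most of the efficiency gain in their simulations. Their theory does not address what grouping loses.

This leaves two questions. How many groups are enough? And what must be known about the patterns in order to form them?

In this paper, we answer both. Let $\rho=(N-N_0)/N_0$, where $N_0$ of the $N$ units are complete. We ask for the least number of groups that guarantees a variance within a factor $1+\varepsilon$ of the ungrouped optimum, with no bound on the number of patterns. We call the patterns *rare* if none has more than $N_0$ units. Table 1 gives the answer.

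**Table 1: Number of groups required, for fixed $\varepsilon\le 1/2$ and large $\rho$**

| Groups are formed from | General patterns | Rare patterns |
|---|---|---|
| Imputation errors | no finite number | no finite number |
| Joint law of the imputed moments | $e^{(c(\varepsilon)+o(1))\rho}$ | $e^{(c(\varepsilon)+o(1))\rho}$ |
| Optimal weights, deterministically | $\asymp\rho^{1/2}$ | $\asymp\rho^{1/2}$ |
| Optimal weights, with randomization | $\asymp\rho^{1/3}$ | $\asymp\log\rho$ |
| All information | $\asymp\rho^{1/3}$ | $\asymp\log\rho$ |

There are three lessons. First, a multitude of rare patterns is the easy case, and the hard case is a moderate number of frequent ones. Second, a pattern's optimal weight reflects how its errors cancel against those of other patterns, which no pattern-by-pattern measure of quality reveals. Third, even exact knowledge of the optimal weights does not make ordinary clustering optimal, because clustering errors can add up across patterns.

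The differences are large at realistic ratios. Take $N/N_0=10$, as in the simulations of Duan and Pelger (2026), a tolerance of 10%, and imputed moments of equal variance. Then 19 well-chosen groups always suffice. Similarity-based grouping can require more than 300,000 groups. Error-based grouping can inflate the variance by more than 46%, whatever the number of groups.

Section 2 presents a regression example. Section 3 sets up the problem and the rounding rule. Section 4 finds the optimal number of groups, and Section 5 treats rules that do not use the optimal weights. Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Our results connect three lines of work. The first is inference with debiased predictions (Angelopoulos et al., 2023) and its extensions to several observation patterns (Zhao and Candès, 2025; Chen et al., 2025; Duan and Pelger, 2026). The same variance structure appears in approximate control variates (Gorodetsky et al., 2020). Portier and Segers (2019) and Mani et al. (2025) study the cost of estimating such weights, whereas we study the cost of tying them together. Collapsing similar patterns is also suggested by Zhao and Ding (2021) for covariate adjustment. We know of no earlier efficiency bounds for grouped weights.

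The second is quantization. We use companding and the high-resolution constant $1/12$ (Bennett, 1948; Panter and Dite, 1951), dithering (Schuchman, 1964), and randomized rounding (Raghavan and Thompson, 1987). The exponent three arises by the same mechanism as in stratified Monte Carlo (Haber, 1966). Our problem differs in that the quantization errors interact through an arbitrary covariance matrix, and the loss is relative to an optimum that may be very small.

The third is the covariance lost by averaging over a partition. Boedihardjo, Strohmer, and Vershynin (2024) bound this loss in Frobenius norm, and Jain, Sah, and Sawhney (2023) obtain the optimal order $(\log k)^{-1/2}$ for $k$ cells. In our similarity-based problem, that bound gives $\log k=O(\rho^2)$. We solve a relative, operator-norm version and obtain order $\rho$ with its exact constant. The form of the constant comes from Gaussian rate-distortion theory (Berger, 1971).

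## 2 Illustrative Example

We first show that patterns of identical quality can require many different weights.

### 2.1 Simple Setup

We regress $Y$ on a scalar covariate $X_0$, using the moment $X_0^2\theta-X_0Y$. The two variables are independent standard normal, so $\theta_0=0$. There are $m$ proxies $X_j=X_0+\xi_j$. Their errors are centered Gaussian and independent of $(X_0,Y)$, with unit variances and common correlation $-1/(m-1)$.

A fraction $r_0=1/(1+\rho)$ of the units is complete. A fraction $r_j\propto1/(m+j)$ observes only the covariate $X_j$, and $X_0$ is imputed by its conditional mean $X_j/2$. The patterns therefore differ only in frequency, and by less than a factor of two.

With weights $\lambda_j$ and $a_j=r_j\lambda_j/2$, the asymptotic variance defined in (2) below is

$$
V=\Big(1-\sum_j a_j\Big)^2+\frac{m}{m-1}\sum_j(a_j-\bar a)^2+2r_0\sum_j\frac{a_j^2}{r_j},
\tag{1}
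$$

where $\bar a$ is the average of the $a_j$.

### 2.2 Limitations of Grouping

The proxy errors cancel when all $a_j$ are equal, which calls for $\lambda_j\propto m+j$. Shared weights prevent this cancellation.

**Proposition 1.** *Let $m=2k$. The minimum of (1) is at most $4/\rho$. Every weight vector with at most $k$ distinct values has $V\ge1/(1024k^3)$.*

Staying within a constant factor of the optimum can thus require order $\rho^{1/3}$ groups. We will see that no example needs more.

## 3 Main Model and Grouping Rules

### 3.1 Problem Setup

The target $\theta_0$ solves $\mathbb E[g_\theta(X,Y)]=0$, with nonsingular Jacobian $J$. Units are i.i.d. and missingness is independent of the data. The set $S_0$ holds the $N_0$ complete units. For $j=1,\dots,m$, the set $S_j$ holds the $N_j$ units with pattern $j$, whose covariates are imputed by a function $f^j$ of the observed entries. Write $r_j=N_j/N$. The estimator of Duan and Pelger (2026) is the root of

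$$
G_N^\lambda(\theta)=\frac1{N_0}\sum_{i\in S_0}g_\theta(X_i,Y_i)+\sum_{j=1}^m\lambda_jr_j\Big(\frac1{N_j}\sum_{i\in S_j}g_\theta(f^j(X_i),Y_i)-\frac1{N_0}\sum_{i\in S_0}g_\theta(f^j(X_i),Y_i)\Big).
$$

Let $\psi=J^{-1}g_{\theta_0}(X,Y)$, and let $\psi_j$ be $J^{-1}g_{\theta_0}(f^j(X),Y)$ minus its mean. We use the inner product $\langle\phi,\phi'\rangle=\mathbb E[\phi^\top\phi']$ and put $\sigma_j=\|\psi_j\|$. Independence of the subsamples shows that $N_0\,\mathbb E|J^{-1}G_N^\lambda(\theta_0)|^2$ equals

$$
V(\lambda)=\Big\|\psi-\sum_{j=1}^mr_j\lambda_j\psi_j\Big\|^2+r_0\sum_{j=1}^mr_j\sigma_j^2\lambda_j^2.
\tag{2}
$$

At the limiting proportions, this is the total asymptotic variance in their Theorem 2 and Corollary 1. For cross-fitted imputation, $f^j$ stands for its deterministic limit. To target a single coefficient, keep only that coordinate of $\psi$ and the $\psi_j$.

We call $(r_0,\dots,r_m,\psi,\psi_1,\dots,\psi_m)$ a *design*, and write

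$$
\rho=\frac{1-r_0}{r_0},\qquad p_j=\frac{r_j}{1-r_0},\qquad A=\operatorname{arsinh}\sqrt\rho,\qquad\sigma_{\min}=\min_j\sigma_j.
$$

**Assumption 1 (Comparable scales).** *We have $\rho\ge1$, $\psi\ne0$, all $r_j>0$, and $0<\sigma_j\le\tau\sigma_{\min}$ for a constant $\tau\ge1$.*

In particular, $A\asymp\log(1+\rho)$. The assumption restricts neither $m$ nor the accuracy of the imputations nor their dependence. The patterns are rare if $r_j\le r_0$ for all $j$.

### 3.2 Grouping Rules

Let $\lambda^*$ minimize (2), with value $V^*$. For a partition $\Pi$ of the patterns, let $V_\Pi$ be the minimum of (2) over weights that are constant on each group. We call $\Pi$ **$\varepsilon$-efficient** if

$$
V_\Pi\le(1+\varepsilon)V^*.
$$

A grouping rule maps the proportions $r_j$ and some further information to a partition. Given $(\rho,\tau,\varepsilon)$, we seek the least $k$ for which some deterministic rule returns an $\varepsilon$-efficient partition with at most $k$ groups on every design. We denote this number by

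- $k_{\rm opt}$ if the rule knows the whole design;
- $k_{\rm wt}$ if it knows the optimal weights $\lambda^*$;
- $k_{\rm sim}$ if it knows the joint law of $(\psi_1,\dots,\psi_m)$;
- $k_{\rm err}$ if it knows, separately for each $j$, the imputation error $\mathcal E_j=\mathbb E|f^j(X)-X|^2$ and the law of $(\psi,\psi_j)$.

The population version of the procedure of Duan and Pelger (2026, Appendix A.1) belongs to the last class. Its stated aim, to group patterns with similar optimal weights, belongs to the second. Every rule is credited with the best group weights for its partition, so our lower bounds hold however those weights are fitted.

### 3.3 Randomized Rounding

Our rule starts from a nonzero weight vector $\lambda$ and an integer $\ell\ge6A$.

1. **Normalize.** Set $a^2=\max\{\sum_jp_j\lambda_j^2,\ \max_j\lambda_j^2/\rho\}$ with $a>0$, and put $u_j=\lambda_j/a$.
2. **Isolate.** Give each pattern with $p_j(1+u_j^2)>1/\ell$ its own group.
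3. **Build a grid.** Divide $[-\sqrt\rho,\sqrt\rho]$ into $\ell$ cells on which $F(u)=\arctan u+A^{-1}\operatorname{arsinh}u$ has equal increments.
4. **Round.** Independently move each remaining $u_j$ to one of the two endpoints of its cell, with the probabilities that preserve its mean. Patterns sent to the same point form a group.

Step 4 makes the rounding errors cancel across patterns. Step 2 removes the patterns that are too influential for this cancellation to work.

## 4 Theoretical Results

### 4.1 Optimal Number of Groups

**Proposition 2 (Rounding guarantee).** *Suppose $r_0\sigma_{\min}\max_j|\lambda_j|\le V(\lambda)^{1/2}$. The rule produces at most $3\ell+1$ groups, and for an absolute constant $C$,*

$$
\mathbb E[V_\Pi]\le\Big\{1+C\tau^2\Big(\frac{A^2}{\ell^2}+\frac{\rho}{\ell^3}\Big)\Big\}V(\lambda).
$$

*For rare patterns, the term $\rho/\ell^3$ can be omitted. The condition on $\lambda$ holds for $\lambda^*$. It also holds for every $\lambda\in[0,1]^m$ if $\|\psi\|\ge\sigma_{\min}$.*

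The rule can therefore be applied to preliminary weights as well as optimal ones. The next theorem shows that no other way of forming groups improves on its order.

**Theorem 1 (Optimal number of groups).** *For $0<\varepsilon\le1/2$,*

$$
k_{\rm opt}\asymp\frac{A}{\sqrt\varepsilon}+\Big(\frac\rho\varepsilon\Big)^{1/3}.
$$

*Among designs with rare patterns, $k_{\rm opt}\asymp A/\sqrt\varepsilon$. The implied constants depend only on $\tau$.*

The two terms correspond to the two parts of (2). The first controls the noise from the incomplete units, and its logarithm counts the scales that the optimal weights can occupy. The second preserves the cancellation among the imputed moments on the complete cases.

**Theorem 2 (Explicit constants).** *Let $\tau=1$.*

1. *For every $k\ge1$, every design has a partition into at most $k$ groups with*
$$V_\Pi\le\{1+(1+\rho)\tanh^2(A/k)\}V^*.$$
2. *For fixed $\rho$, with or without the restriction to rare patterns,*
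$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,k_{\rm opt}=\frac{\operatorname{arsinh}\sqrt\rho}{\sqrt3}.$$

For $\rho=9$ and $k=19$, the factor in part 1 is below $1.092$.

**Remark 1.** For fixed $m$, these results carry over to estimated groups. If data-driven weights take at most $k$ values and converge in probability to a fixed $\lambda$, then $\lambda$ takes at most $k$ values. Under the conditions of Corollary 2 of Duan and Pelger (2026), the total asymptotic variance is $V(\lambda)$, so the lower bounds apply. Conversely, suppose $\hat\Pi$ is $\varepsilon$-efficient for a consistent held-out estimate of the design. There are finitely many partitions, and each $V_\Pi$ is continuous in the inner products. Hence $\hat\Pi$ is $\varepsilon$-efficient for the true design with probability tending to one.

### 4.2 Deterministic Clustering

One might instead apply $k$-means, or another deterministic method, to the optimal weights.

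**Theorem 3 (Clustering the optimal weights).** *For $0<\varepsilon\le1/2$, we have $k_{\rm wt}\asymp\sqrt{\rho/\varepsilon}$, with constants depending only on $\tau$. The same holds among designs with rare patterns.*

A deterministic rule underweights some patterns and overweights others, and the underweighted ones may share an imputation error. For rare patterns, randomization alone reduces the requirement from order $\sqrt\rho$ to order $\log\rho$.

## 5 Grouping without the Optimal Weights

### 5.1 Similarity of the Imputations

Patterns with identical imputed moments can be merged at no cost. This suggests clustering the imputed moments themselves. The resulting partition must work for every possible relation between the imputations and the truth, and this is expensive.

**Theorem 4 (Exact exponent).** *For fixed $\varepsilon>0$ and $\tau\ge1$,*

$$
\lim_{\rho\to\infty}\frac{\log k_{\rm sim}}{\rho}=c(\varepsilon):=\max_{s>0}\frac1{2s}\log\frac{(1+\varepsilon)s}{\varepsilon(1+s)}.
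$$

*Moreover, for every $\rho\geq 1$ and every integer $D\ge2$,*

$$
k_{\rm sim}\ge\Big(\frac{D-1}{D+1}\cdot\frac{1+\varepsilon}{\varepsilon}\cdot\frac{\rho}{D+\rho}\Big)^{(D-1)/2}.
\tag{3}
$$

*Both statements also hold among designs with rare patterns.*

The exponent is positive for every $\varepsilon$, with $c(0.1)\approx1.58$ and $c(1)\approx0.072$. For $\rho=9$, $\varepsilon=0.1$ and $D=36$, the bound (3) exceeds $3\times10^5$. The designs that attain the exponent are Gaussian factor models in which the number of factors is proportional to $\rho$.

### 5.2 Imputation Error

**Theorem 5 (Error-based grouping).** *Let*

$$
\Gamma(\rho)=\frac{(8+\rho)(4+\rho)(4+3\rho)}{8(8+5\rho)(2+\rho)}>\frac{3\rho}{40}.
$$

*For every $k$, every error-based rule with at most $k$ groups, and every $\gamma<\Gamma(\rho)$, there is a design on which $V_\Pi>\gamma V^*$. It is a Gaussian linear regression with rare patterns and conditional-mean imputation, and a suitable partition into two groups attains $V^*$. Hence $k_{\rm err}=\infty$ whenever $1+\varepsilon<\Gamma(\rho)$.*

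At $\rho=9$ we have $\Gamma\approx1.469$. This does not conflict with the favorable simulations of Duan and Pelger (2026). It shows that a general guarantee for their procedure would need a restriction on the dependence between patterns.

## 6 Conclusion

The efficiency of pattern-specific weighting can be preserved with a number of groups that does not grow with the number of patterns. Randomized rounding of the optimal weights needs order $\rho^{1/3}$ groups in general and order $\log\rho$ for rare patterns, and both orders are optimal. Similarity of the imputations is an exponentially worse guide, and imputation error alone cannot guarantee near-optimal efficiency.

These are worst-case statements, with no limit on the number of auxiliary covariates. They quantify the asymptotic efficiency lost by grouping. We have not quantified the finite-sample estimation error that grouping saves, nor the sharp constant of the cube-root term.

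# Appendix

## A.1 Preliminary Results

The ratio $V_\Pi/V^*$ is unchanged if $\psi$ is rescaled, or if all $\psi_j$ are rescaled by a common factor. We write $x^{\otimes2}$ for the operator $v\mapsto\langle x,v\rangle x$.

Any vectors $\psi\ne0,\psi_1,\dots,\psi_m$ in an inner product space can be realized by a linear regression. Take centered Gaussian $(X_0,\dots,X_m)$ with their Gram matrix as covariance, and an independent standard normal $Y$. Regress $Y$ on $X_0$, let pattern $j$ observe only $X_j$, and impute $X_0$ by $X_j$. The resulting functions $-X_jY/\mathbb E[X_0^2]$, $j=0,\dots,m$, have the given Gram matrix up to a common factor. Lower bounds may therefore be built from arbitrary vectors.

Define

$$
\mathcal L(d)=\rho\Big\|\sum_jp_jd_j\psi_j\Big\|^2+\sum_jp_j\sigma_j^2d_j^2,\qquad\zeta=\psi-\sum_jr_j\lambda_j^*\psi_j.
$$

Expanding and differentiating the strictly convex quadratic (2) gives

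$$
V(\lambda+ad)=V(\lambda)+a\nabla V(\lambda)^\top d+r_0(1-r_0)a^2\mathcal L(d),
\tag{A.1}
$$

$$
r_0\sigma_j^2\lambda_j^*=\langle\zeta,\psi_j\rangle.
\tag{A.2}
$$

The equations (A.2) characterize $\lambda^*$. They imply $\zeta\ne0$, since $\psi\ne0$.

**Lemma A.1.** *Suppose all $\sigma_j=1$ and $\|\zeta\|=1$. Put $u_j=\sqrt{r_0(1-r_0)}\,\lambda_j^*$. Then $u_j=\sqrt\rho\,\langle\zeta,\psi_j\rangle\in[-\sqrt\rho,\sqrt\rho]$, and*

$$
V^*=\sum_jp_j(1+u_j^2),\qquad V_\Pi-V^*=\min_{\tilde u}\mathcal L(\tilde u-u),
\tag{A.3}
$$

*where $\tilde u$ ranges over vectors constant on the groups of $\Pi$. Any unit vectors $\zeta,\psi_1,\dots,\psi_m$ arise from such a design.*

*Proof.* Substitute (A.2) in (2), and use (A.1) at $\lambda^*$. For the last claim, set $\lambda_j^*=\langle\zeta,\psi_j\rangle/r_0$ and $\psi=\zeta+\sum_jr_j\lambda_j^*\psi_j$. Then (A.2) holds, and $\psi\neq0$ because $\langle\psi,\zeta\rangle\ge1$. □

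**Lemma A.2.** *Let $x_j=\sqrt\rho\,\psi_j/\sigma_j$, and define*

$$
K=\sum_jp_jx_j^{\otimes2},\qquad K_\Pi=\sum_{\mathcal I\in\Pi}\frac{\big(\sum_{j\in\mathcal I}p_j\sigma_jx_j\big)^{\otimes2}}{\sum_{j\in\mathcal I}p_j\sigma_j^2}.
$$

*Then $\operatorname{tr}K=\rho$, $V^*=\langle\psi,(I+K)^{-1}\psi\rangle$ and $V_\Pi=\langle\psi,(I+K_\Pi)^{-1}\psi\rangle$. For any vectors $y_{\mathcal I}$,*

$$
K-K_\Pi\preceq\sum_{\mathcal I\in\Pi}\sum_{j\in\mathcal I}p_j(x_j-\sigma_jy_{\mathcal I})^{\otimes2},
\tag{A.4}
$$

*with equality for $y_{\mathcal I}=\sum_{j\in\mathcal I}p_j\sigma_jx_j/\sum_{j\in\mathcal I}p_j\sigma_j^2$.*

*Proof.* For group weights $\lambda_{\mathcal I}$, put $\beta_{\mathcal I}=\lambda_{\mathcal I}(r_0\sum_{j\in\mathcal I}r_j\sigma_j^2)^{1/2}$. Then (2) takes the form $\|\psi-T\beta\|^2+|\beta|^2$ with $TT^*=K_\Pi$. Its minimum is $\langle\psi,(I+TT^*)^{-1}\psi\rangle$. The partition into singletons gives $V^*$. Completing the square in each $y_{\mathcal I}$ gives (A.4). □

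In particular, $V(\lambda)\ge\|\psi\|^2/(1+\rho)=r_0\|\psi\|^2$ for every $\lambda$.

For a compactly supported law $\mu$, let

$$
Q_k(\mu)=\inf_{|\mathcal C|\le k}\int\operatorname{dist}(x,\mathcal C)^2\,d\mu(x).
$$

By Minkowski's inequality, $Q_k^{1/2}$ is 1-Lipschitz in the quadratic Wasserstein distance. Thus there are empirical laws $\mu_m$ of $m$ points in the support of $\mu$ that converge to $\mu$ and satisfy $Q_k(\mu_m)\to Q_k(\mu)$. Note also that $m$ equally frequent patterns are rare once $m\ge\rho$.

## A.2 Proofs

### A.2.1 Proof of Proposition 1

We have $r_j\ge(1-r_0)/(2m)$. Taking $a_j=1/m$ in (1) gives $V\le4/\rho$.

Now let $\lambda$ take at most $k$ values. If $\sum_ja_j<1/2$, then $V\ge1/4$. Otherwise $\bar a\ge1/(2m)$. The numbers $(m+j)a_j/\bar a$ take at most $k$ values, and each value is at distance less than $1/2$ from at most one integer. So at least $k$ of the $2k$ indices satisfy $|(m+j)a_j/\bar a-(m+j)|\ge1/2$. For these indices, $|a_j-\bar a|\ge1/(8m^2)$. Hence $V\ge k/(64m^4)=1/(1024k^3)$. □

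### A.2.2 Proof of Proposition 2

Put $w_j=p_j(1+u_j^2)$. Step 1 gives $|u_j|\le\sqrt\rho$ and $\sum_jw_j\le2$. Step 2 therefore creates at most $2\ell$ groups, and Step 4 at most $\ell+1$.

The second term of (2) is at least $r_0(1-r_0)\sigma_{\min}^2\sum_jp_j\lambda_j^2$. The hypothesis gives $V(\lambda)\ge r_0(1-r_0)\sigma_{\min}^2\max_j\lambda_j^2/\rho$. Together,

$$
V(\lambda)\ge r_0(1-r_0)\sigma_{\min}^2a^2.
\tag{A.5}
$$

The total increase of $F$ is below $\pi+2<6$. On each cell, $\operatorname{arsinh}u$ thus changes by at most $6A/\ell\le1$, and $\sqrt{1+u^2}=\cosh(\operatorname{arsinh}u)$ changes by a factor of at most $e$. Since

$$
F'(u)=(1+u^2)^{-1}+A^{-1}(1+u^2)^{-1/2},
$$

the length $\Delta_j$ of the cell containing $u_j$ satisfies

$$
\Delta_j\le\frac{C_0}{\ell}\min\Big\{1+u_j^2,\ A\sqrt{1+u_j^2}\Big\},\qquad C_0=6e^2.
\tag{A.6}
$$

Let $d_j$ be the rounding error, with $d_j=0$ for isolated patterns. The $d_j$ are independent and centered, and $|d_j|\le\Delta_j$. Hence

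$$
\mathbb E\mathcal L(d)\le\tau^2\sigma_{\min}^2\sum_{j:\,w_j\le1/\ell}(\rho p_j^2+p_j)\Delta_j^2.
$$

By (A.6),

$$
\sum_jp_j\Delta_j^2\le\frac{2C_0^2A^2}{\ell^2},\qquad\sum_{j:\,w_j\le1/\ell}p_j^2\Delta_j^2\le\frac{C_0^2}{\ell^2}\sum_{j:\,w_j\le1/\ell}w_j^2\le\frac{2C_0^2}{\ell^3}.
$$

For rare patterns $\rho p_j\le1$, so the first of these bounds suffices. We have $V_\Pi\le V(\lambda+ad)$, and the linear term in (A.1) has mean zero. Combining these facts with (A.5) proves the guarantee.

For $\lambda^*$, (A.2) gives $r_0\sigma_j|\lambda_j^*|\le\|\zeta\|\le(V^*)^{1/2}$. For $\lambda\in[0,1]^m$, the condition follows from $V(\lambda)\ge r_0\|\psi\|^2\ge r_0^2\sigma_{\min}^2$. □

### A.2.3 Proof of Theorem 1

If $\lambda^*=0$, one group suffices. Otherwise, apply Proposition 2 to $\lambda^*$, with $\ell$ a sufficiently large multiple of the claimed order. Some outcome of the rounding is at least as good as the mean. This proves the upper bounds.

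For the lower bounds, take orthonormal $\zeta,\xi_1,\dots,\xi_m$ and $p_j=1/m$. Given numbers $u_j\in[-\sqrt\rho,\sqrt\rho]$, apply Lemma A.1 to

$$
\psi_j=\rho^{-1/2}u_j\,\zeta+(1-u_j^2/\rho)^{1/2}\xi_j.
$$

Suppose that $k$ groups always suffice.

*The logarithmic term.* Let $\mu_m$ be the empirical law of the $u_j$. Dropping the first term of $\mathcal L$ in (A.3) gives

$$
\varepsilon\ge\frac{Q_k(\mu_m)}{\int(1+u^2)\,d\mu_m}.
$$

Let $\mu_m$ converge to the law of $\sinh T$, where $T$ has density proportional to $\cosh^{-2}t$ on $[-A,A]$. In the limit,

$$
\varepsilon\ge\inf_{t_1,\dots,t_k}\frac1{2A}\int_{-A}^A\min_i\frac{(\sinh t-\sinh t_i)^2}{\cosh^2t}\,dt.
$$

Since $\cosh s\ge e^{-|s-t|}\cosh t$, we have $|\sinh t-\sinh t_i|\ge(1-e^{-|t-t_i|})\cosh t$. For $t$ uniform on $[-A,A]$, the probability that $\min_i|t-t_i|\le x$ is at most $kx/A$. Therefore

$$
\varepsilon\ge\varphi(A/k),\qquad\varphi(x):=\int_0^1(1-e^{-xy})^2\,dy.
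\tag{A.7}
$$

The function $\varphi$ increases from 0 to 1, and $\varphi(x)\sim x^2/3$ as $x\to0$. So $\varphi(x)/x^2$ is bounded away from zero on $\{x>0:\varphi(x)\le1/2\}$, and $k\gtrsim A/\sqrt\varepsilon$. These designs have rare patterns.

*The cube-root term.* Take $m=2k$ and $u_j=\sqrt\rho\,j/(2m)$. Then $V^*\le1+\rho/4\le5\rho/4$. If $\tilde u$ takes at most $k$ values, at least $k$ coordinates of $d=\tilde u-u$ satisfy $|d_j|\ge\sqrt\rho/(4m)$. Projecting on the $\xi_j$ gives

$$
\mathcal L(d)\ge\frac{3\rho}{4m^2}\sum_jd_j^2\ge\frac{3\rho^2}{1024k^3}.
$$

Thus $\varepsilon\ge3\rho/(1280k^3)$. The larger of the two lower bounds on $k$ is at least half their sum. □

### A.2.4 Proof of Theorem 2

Normalize as in Lemma A.1, and put $t_j=\operatorname{arsinh}u_j\in[-A,A]$.

*Part 1.* Let $x=A/k$, and divide $[-A,A]$ into $k$ intervals of length $2x$. If $t_j$ lies in the interval with midpoint $t$, set $\tilde u_j=\sinh t/\cosh x$. Expanding

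$$
\sinh(t_j-x)\le\sinh t\le\sinh(t_j+x)
$$

gives $|\tilde u_j-u_j|\le\tanh x\cosh t_j$. By Jensen's inequality and (A.3),

$$
\mathcal L(\tilde u-u)\le(1+\rho)\sum_jp_j(\tilde u_j-u_j)^2\le(1+\rho)\tanh^2(x)\,V^*.
$$

*Part 2.* The lower bound follows from (A.7).

For the upper bound, let $k$ be large, and isolate the at most $\sqrt k$ patterns with $p_j>k^{-1/2}$. Sort the others by $t_j$. Cut them greedily into at most $\sqrt k+1$ consecutive blocks, each of $p$-mass at most $2k^{-1/2}$.

Put $h=2A/(k-3\sqrt k-2)$. In block $b$, round $t_j$ to the nearest point $\tilde t_j$ of $h(\mathbb Z+U_b)$, where the $U_b$ are independent and uniform on $[0,1]$. A block whose $t_j$ span a length $L_b$ uses at most $L_b/h+2$ values, and $\sum_bL_b\le2A$. So there are at most $k$ groups in all.

Each error $\omega_j=\tilde t_j-t_j$ is uniform on $[-h/2,h/2]$, and errors in different blocks are independent. Set $\tilde u_j=\sinh\tilde t_j$, and keep $\tilde u_j=u_j$ for isolated patterns. For the rounded patterns,

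$$
d_j=\tilde u_j-u_j=\omega_j\cosh t_j+O(h^2).
$$

Here and below, constants depend only on $\rho$. The squared block masses sum to at most $2k^{-1/2}$. Hence

$$
\mathbb E\sum_jp_jd_j^2\le\frac{h^2}{12}V^*+O(h^3),\qquad\mathbb E\Big\|\sum_jp_jd_j\psi_j\Big\|^2=O(h^2k^{-1/2}+h^4).
$$

Since $V^*\ge1$, we obtain $\mathbb E\mathcal L(d)/V^*\le(1+o(1))A^2/(3k^2)$ as $k\to\infty$, uniformly over designs. □

### A.2.5 Proof of Theorem 3

*Upper bound.* We may assume $\lambda^*\neq0$. Apply Steps 1 and 3 to $\lambda^*$, and move every $u_j$ to the left endpoint of its cell. By (A.6),

$$
\mathcal L(d)\le\tau^2\sigma_{\min}^2\Big\{\rho\Big(\sum_jp_j\Delta_j\Big)^2+\sum_jp_j\Delta_j^2\Big\}\le\tau^2\sigma_{\min}^2C_0^2\,\frac{4\rho+2A^2}{\ell^2}.
$$

Since $A\le\sqrt\rho$, equations (A.1) and (A.5) show that $\ell$ of order $\sqrt{\rho/\varepsilon}$ suffices.

*Lower bound.* Take $m\ge\max(2k,\rho)$, $p_j=1/m$ and $u_j=\sqrt\rho\,j/(2m)$. In the notation of Lemma A.1, this fixes $\lambda^*$, and hence the partition $\Pi$ returned by the rule.

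For each group $\mathcal I$, put $n_{\mathcal I}=\lfloor|\mathcal I|/2\rfloor$. Set $b_j=-1/2$ on its $n_{\mathcal I}$ smallest indices, $b_j=1/2$ on its $n_{\mathcal I}$ largest indices, and $b_j=0$ otherwise. With orthonormal $\zeta,\xi_0,\dots,\xi_m$, define

$$
\psi_j=\rho^{-1/2}u_j\,\zeta+b_j\xi_0+(1-u_j^2/\rho-b_j^2)^{1/2}\xi_j.
$$

By Lemma A.1, this design has the prescribed optimal weights, and $V^*\le5\rho/4$.

We have $\sum_{\mathcal I}n_{\mathcal I}\ge(m-k)/2\ge m/4$, so $\sum_{\mathcal I}n_{\mathcal I}^2\ge m^2/(16k)$. Pairing the lower and upper halves of each group in order gives

$$
\frac1m\sum_jb_ju_j\ge\frac{\sqrt\rho}{4m^2}\sum_{\mathcal I}n_{\mathcal I}^2\ge\frac{\sqrt\rho}{64k}.
$$

Every $\tilde u$ that is constant on groups has $\sum_jb_j\tilde u_j=0$. Projecting on $\xi_0$ therefore gives $\mathcal L(\tilde u-u)\ge\rho^2/(64k)^2$. Thus $\varepsilon\ge\rho/(5120k^2)$. □

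### A.2.6 Proof of Theorem 4

Put $\delta=\varepsilon/(1+\varepsilon)$. Inversion reverses the order of positive definite operators. By Lemma A.2, a partition is therefore $\varepsilon$-efficient for every $\psi$ if and only if

$$
K-K_\Pi\preceq\delta(I+K).
\tag{A.8}
$$

**Lower bound.** Take $m$ equally frequent patterns, with unit vectors $\psi_j$ in a $D$-dimensional space. Let $\psi$ range over the unit vectors of that space. In the regression of Section A.1, the joint law of the $\psi_j$ does not depend on this choice. A successful rule must therefore satisfy (A.8) on this space. Taking traces and using the equality case of (A.4),

$$
\rho\,Q_k(\mu_m)\le\delta(D+\rho),
$$

where $\mu_m$ is the empirical law of the $\psi_j$. Let $\mu_m$ converge to the uniform law $\mu$ on the unit sphere.

For $t<1$, a ball of radius $t$ meets the sphere inside a cap of angular radius $\arcsin t$. Such a cap has $\mu$-measure at most $t^{D-1}$, because

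$$
\int_0^{\arcsin t}\sin^{D-2}\alpha\,d\alpha=t^{D-1}\int_0^1\frac{y^{D-2}\,dy}{\sqrt{1-t^2y^2}}\le t^{D-1}\int_0^{\pi/2}\sin^{D-2}\alpha\,d\alpha.
$$

With $t_0=k^{-1/(D-1)}$, a union bound gives

$$
Q_k(\mu)\ge\int_0^{t_0}2t(1-kt^{D-1})\,dt=\frac{D-1}{D+1}k^{-2/(D-1)}.
$$

This proves (3). Taking $D=\lceil\rho/s\rceil$ and maximizing over $s$ yields $\liminf\rho^{-1}\log k_{\rm sim}\ge c(\varepsilon)$.

**Upper bound.** We use the covering theorem of Rogers (1963). For an absolute constant $C$, a ball of radius $R$ in $\mathbb R^D$ can be covered by at most $CD^{5/2}\max(1,R/R')^D$ balls of radius $R'$. For $D\le8$, this follows from the usual volume bound. By projection, the centers can be taken in the covered ball.

Fix $0<\varepsilon'<\varepsilon$ and put $\delta'=\varepsilon'/(1+\varepsilon')$. Choose $\eta\in(0,1)$ so small that $\delta''=(1+\eta)^3\delta'$ satisfies

$$
\sqrt{\delta''}+3\eta\le\sqrt\delta.
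$$

Below, $\rho$ is large and constants may depend on $\varepsilon'$, $\eta$ and $\tau$.

**Lemma A.3.** *There is a number $k_0=\exp\{c(\varepsilon')\rho+O(\log^2\rho)\}$ with the following property. For every $1\le D\le\rho/\eta^2$ and every $D\times D$ matrix $M\succeq0$ of trace one, there is a set $\mathcal C\subset\{y:|y|^2\le2\rho\}$ of at most $k_0$ points such that*

$$
\min_{y\in\mathcal C}(z-y)^\top M(z-y)\le\delta''(1+z^\top Mz)\qquad\text{whenever }|z|^2\le\rho.
$$

*Proof.* Let $\nu_0=\eta/(D+\rho)$. Round each eigenvalue of $M$ up to the grid $\{\nu_0(1+\eta)^i:i\ge0\}$. The resulting matrix satisfies

$$
M\preceq M'\preceq(1+\eta)M+\nu_0I.
$$

It has $q=O(\log\rho)$ distinct eigenvalues $\nu_1,\dots,\nu_q$, with eigenspaces of dimensions $D_1,\dots,D_q$.

Let $z^{(b)}$ be the component of $z$ in eigenspace $b$. Round $|z^{(b)}|^2$ up to a positive multiple $n_b$ of $\eta$. Then $\sum_bn_b\le\rho+q\eta\le2\rho$, and at most $(\rho/\eta+1)^q$ vectors $(n_b)$ occur.

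For each such vector, cover the ball of radius $\sqrt{n_b}$ in eigenspace $b$ by balls of radius $\sqrt{\delta'(D_b+n_b)}$. With $s=n_b/D_b$, the number of balls needed is at most

$$
CD^{5/2}\max\Big\{1,\frac{s}{\delta'(1+s)}\Big\}^{D_b/2}\le CD^{5/2}e^{c(\varepsilon')n_b},
$$

by the definition of $c$. Let $\mathcal C$ be the union, over all $(n_b)$, of the products of these sets of centers. Its size is at most $(\rho/\eta+1)^q(CD^{5/2})^qe^{c(\varepsilon')(\rho+q\eta)}$, as required.

Every $z$ then has a $y\in\mathcal C$ with

$$
\begin{aligned}
(z-y)^\top M(z-y)&\le\delta'\sum_b\nu_b\big(D_b+|z^{(b)}|^2+\eta\big)\\
&\le\delta'(1+\eta)\big(\operatorname{tr}M'+z^\top M'z\big)\\
&\le\delta'(1+\eta)\big\{(1+\eta)(1+z^\top Mz)+\eta\big\}\le\delta''(1+z^\top Mz).\qquad\square
\end{aligned}
$$

We now construct a partition satisfying (A.8), using only the proportions and the Gram matrix of the $\psi_j$.

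*Step 1: Reduce the dimension.* Let $P$ project on the eigenspaces of $K$ with eigenvalue above $\eta^2$. Its rank $D$ is at most $\rho/\eta^2$. If $D=0$, one group satisfies (A.8). Otherwise, identify the range of $P$ with $\mathbb R^D$ and put $z_j=Px_j$. Then $|z_j|^2\le\rho$, and

$$
K':=\sum_jp_jz_j^{\otimes2}\preceq K,\qquad\sum_jp_j(x_j-z_j)^{\otimes2}\preceq\eta^2I.
$$

*Step 2: Control all directions at once.* Consider assignments $y=(y_1,\dots,y_m)$ of points in $\mathbb R^D$ that take at most $k_0$ distinct values, each with $|y_j|^2\le2\rho$. They form a compact set. Define

$$
E(y)=\sum_jp_j(z_j-y_j)^{\otimes2}-\delta''(I_D+K').
$$

By Lemma A.3, every $M\succeq0$ of trace one admits an assignment with $\operatorname{tr}(ME(y))\le0$. The compact convex hull of the matrices $E(y)$ must therefore meet the negative semidefinite cone. Otherwise, strict separation would give such an $M$ with $\operatorname{tr}(ME(y))>0$ for all $y$.

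By Carathéodory's theorem, there are at most $D^2+1$ assignments $y^{(t)}$ and probabilities $\alpha_t$ such that $\sum_t\alpha_tE(y^{(t)})\preceq0$.

*Step 3: Pass to a single assignment.* Isolate the patterns with $p_j>p_*:=\eta^4/(36\rho^2)$, and call the others light. For each light pattern independently, set $y_j=y_j^{(t)}$ with probability $\alpha_t$.

The mean of $\sum_{j\text{ light}}p_j(z_j-y_j)^{\otimes2}$ is at most $\delta''(I+K)$. Since $|z_j-y_j|^2\le6\rho$, its expected squared Frobenius distance from its mean is at most $36\rho^2p_*=\eta^4$. Hence some outcome satisfies

$$
\sum_{j\text{ light}}p_j(z_j-y_j)^{\otimes2}\preceq\delta''(I+K)+\eta^2I.
$$

*Step 4: Form the groups.* Round $\sigma_j$ down to an integer power $\bar\sigma_j$ of $1+\eta/\sqrt{2\rho}$. Only $O(\sqrt\rho)$ powers occur. Group the light patterns by the pair $(y_j,\bar\sigma_j)$.

In (A.4), take $y_{\mathcal I}=y_j/\bar\sigma_j$ for these groups, and $y_{\mathcal I}=x_j/\sigma_j$ for isolated patterns. The latter contribute zero. For a light pattern,

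$$
x_j-\sigma_jy_{\mathcal I}=(z_j-y_j)+(x_j-z_j)+(1-\sigma_j/\bar\sigma_j)y_j,
$$

and the last term has norm at most $\eta$. For any unit vector $v$, Minkowski's inequality gives

$$
\langle v,(K-K_\Pi)v\rangle^{1/2}\le\sqrt{\delta''}\,\langle v,(I+K)v\rangle^{1/2}+3\eta\le\sqrt\delta\,\langle v,(I+K)v\rangle^{1/2}.
$$

This is (A.8).

The number of groups is at most $1/p_*+O(\sqrt\rho)(D^2+1)k_0$. Therefore $\limsup\rho^{-1}\log k_{\rm sim}\le c(\varepsilon')$. The maximum defining $c(\varepsilon')$ is attained at some $s>\varepsilon'$, so

$$
c(\varepsilon')\le c(\varepsilon)+\frac{\log(\delta/\delta')}{2\varepsilon'}.
$$

Letting $\varepsilon'\uparrow\varepsilon$ completes the proof. □

### A.2.7 Proof of Theorem 5

Let $X_0,\xi,Y$ be independent standard normal, and regress $Y$ on $X_0$. For signs $s_1,\dots,s_m\in\{-1,1\}$, define the auxiliary covariates

$$
X_j=X_0+s_j\xi,\qquad X_{m+j}=X_0-s_j\xi.
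$$

There are $m$ equally frequent patterns. Pattern $j$ observes only $X_j$ and imputes all other covariates by their conditional means.

The variables $X_0+\xi$ and $X_0-\xi$ are independent with variance two. Hence $\mathcal E_j=1/2+2m$ for every $j$. The law of $(\psi,\psi_j)=(-X_0Y,-X_jY/2)$ does not depend on the signs either. The rule thus returns the same partition $\Pi$ for every sign vector.

In the orthonormal basis $(-X_0Y,-\xi Y)$, we have $\psi=(1,0)^\top$ and $x_j=\sqrt{\rho/2}\,(1,s_j)^\top$. Grouping by sign gives $K_\Pi=K$, so two groups attain $V^*$.

Now draw the signs independently with mean $1/2$. For the rule's partition, let $p_{\mathcal I}$ be the mass of group $\mathcal I$ and $\bar s_{\mathcal I}$ its average sign. Then

$$
K_\Pi=\frac\rho2\sum_{\mathcal I}p_{\mathcal I}\begin{pmatrix}1&\bar s_{\mathcal I}\\\bar s_{\mathcal I}&\bar s_{\mathcal I}^2\end{pmatrix},\qquad\mathbb E\sum_{\mathcal I}p_{\mathcal I}\big(\bar s_{\mathcal I}-\tfrac12\big)^2\le\frac km.
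$$

As $m\to\infty$, it follows that, in probability,

$$
K\to\frac\rho2\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad K_\Pi\to\frac\rho2\begin{pmatrix}1&1/2\\1/2&1/4\end{pmatrix}.
$$

By Lemma A.2,

$$
V^*\to\frac{8(2+\rho)}{(4+\rho)(4+3\rho)},\qquad V_\Pi\to\frac{8+\rho}{8+5\rho}.
$$

Thus $V_\Pi/V^*\to\Gamma(\rho)$ in probability. For large $m$, the patterns are rare and some sign vector gives $V_\Pi>\gamma V^*$. □
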